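# MORE THAN ONE CHARACTER AT A TIME: TIGHT BOUNDS ON WHAT LONG RESPONSES SAVE IN EQUALITY TESTING OF DISCRETE ATTENTION MODELS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A recent audit of language model APIs requests a single character per call and is supported by a sample bound in a discrete attention model. We determine, up to universal constants, how much longer responses can save in that model. The task is to tell two specified models apart with constant error, when each call pays $1$ per output token and $\lambda\le 1$ per input token. Suppose that the vocabulary has $K$ symbols, the attention scores have range at most $R\ge1$, and the cheapest adaptive single-symbol audit costs $\Theta(N)$. Over all such pairs, the largest factor that responses of up to $T$ tokens can save is

$$\Theta\!\left(K\log\Big(1+\frac{\min\{T,\ \sqrt N,\ 1+\lambda e^{R}\}}{K}\Big)\right).$$

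On a fixed vocabulary, single-symbol audits are therefore within a logarithmic factor of optimal for every pair. On a large vocabulary, they can be quadratically more expensive, even when the two models differ only in attention temperature. For averages of $H$ heads with unrestricted scores, we prove the same dependence on $K$, $T$ and $N$, up to a factor $O(H^4)$.

## 1 INTRODUCTION

Model equality testing lets a customer check an API against a trusted reference by comparing sampled responses (Gao et al., 2025). Every token is billed, so response length is a central design choice. *One Character at a Time* (Anonymous, 2026), which we call OCT, takes the shortest option. Its Theorem 4.4 shows that, in the attention model of Ildiz et al. (2024), single-symbol responses separate any two distinct models. It bounds the number of samples needed when a suitable query is supplied.

That theorem does not say whether single symbols are economical. A long response pays for its prompt once and uses it at every step, while a single-symbol audit pays for the prompt again with each observation. OCT's ablations find that the effects of response length and alphabet size vary between model pairs. This leads to the following question:

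*By how much can long responses beat the best single-symbol audit of the same two models?*

An elementary simulation gives a first answer. Any response can be generated one symbol at a time by resubmitting its prefixes. If the best single-symbol audit costs $N$, responses of length $T$ thus save at most a factor $\min\{T,\sqrt N\}$. Going further is difficult because generated tokens change the context. An adaptive auditor can exploit this feedback, and a bound for every pair must handle arbitrarily small model differences.

We show that the feedback limits the saving. A long context can be much more informative than every short one only if it contains heavily attended positions. Attending to a position copies its symbol, and once a symbol has $s$ copies, each receives weight at most $1/s$. Summing over the vocabulary gives $K$ harmonic series.

Our **main contributions** are: (i) **A lower bound for every pair.** For one-head models, we lower-bound the cost of every adaptive audit in terms of the pair's optimal single-symbol cost; (ii) **A matching construction.** A temperature change in one head attains the bound simultaneously in vocabulary size, response length, audit cost, score range and price ratio; and (iii) **An extension to several heads.** It rests on a prompt compression result that keeps a constant fraction of the distance between two models, however small that distance is.

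## 2 RELATED WORK

**Response length in black-box audits.** Gao et al. (2025) test whole completions. Chauvin et al. (2026) analyze the first output token and note that dependence between later tokens complicates the analysis. Zhang et al. (2026) favor short responses and choose a probe's length by its detection yield per token. Price et al. (2026) study the query complexity of estimating total variation between autoregressive models. We compare optimal costs with and without long responses, optimizing the prompts on both sides and billing them in full.

**Testing and learning attention.** Ildiz et al. (2024) introduce the model and show that a generated trajectory can collapse onto a few tokens. Our lower bound uses the same self-reinforcement. Gu et al. (2025) characterize single-output testing of softmax models by the largest Hellinger distance over queries. Lemma A.3 is a cost-weighted form of that characterization. Our contribution concerns audits that generate several tokens per call.

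**Replacing long contexts by short ones.** Length generalization bounds (Izzo et al., 2025) and attention coresets (Liberty et al., 2026) approximate outputs to additive error $\varepsilon$, with sizes that grow as $\varepsilon$ decreases. Proposition 4.3 preserves only the distance between two models, and its length bound does not depend on that distance. Its proof treats an expectation as a polynomial in a reciprocal size parameter. We borrow this device from Zhandry (2012) and Chen et al. (2024), the latter of whom combine it with Markov's polynomial inequality.

## 3 PROBLEM FORMULATION

**Notations.** The vocabulary has $K\ge2$ symbols. For a nonempty sequence $x$, let $|x|$ be its length and $c_i(x)$ its number of copies of $i$. The symbols $\lesssim,\gtrsim,\asymp$ hide universal positive constants. With natural logarithms, put

$$g_K(u):=K\log(1+u/K).$$

This function is increasing and concave, and $(\log2)\min\{u,K\}\le g_K(u)\le u$.

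**Definition 3.1** (Discrete attention)**.** *A head is a matrix $\mathbf A\in\mathbb R^{K\times K}$. On a context $x$ ending in $k$, its next-token law is*

$$p_{\mathbf A}(i\mid x):=\frac{c_i(x)e^{A_{ik}}}{\sum_j c_j(x)e^{A_{jk}}}.$$

*Its score range is $\max_{i,j,k}(A_{ik}-A_{jk})$. An $H$-head model averages $H$ such laws with equal weights. A response is generated by repeatedly sampling a token and appending it to the context.*

The case $H=1$ is the model used by OCT.

**Definition 3.2** (Audit cost)**.** *Fix models $f_0,f_1$ that differ on some query, a price $\lambda\in(0,1]$, and a cap $T\in\{1,2,\dots,\infty\}$. The reference serves $f_0$, and the API serves $f_0$ or $f_1$. A call to either endpoint with query $q$ and response $r$, where $1\le|r|\le T$, costs $\lambda|q|+|r|$.*

*The auditor knows $f_0$ and $f_1$. It may randomize, choose queries adaptively, and stop a response after any token. It is reliable if both error probabilities are at most $1/3$. Let $C_T$ be the infimum of budgets $C$ such that some reliable auditor never spends more than $C$.*

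We study the saving $C_1/C_T$. As in OCT's theorem, finding the queries is free.

**Information per unit cost.** Write $p_m(\cdot\mid x)$ for the next-token law of $f_m$, and define

$$\rho(x):=\sum_i\sqrt{p_0(i\mid x)p_1(i\mid x)},\qquad D(x):=1-\rho(x)^2,\qquad h:=\sup_q\frac{D(q)}{1+\lambda|q|}.$$

The quantity $D$ is within a factor two of the squared Hellinger distance $1-\rho$. Lemma A.3 gives $C_1\asymp1/h$.

## 4 PROPOSED METHOD

We first describe model pairs on which long responses help, together with their test. We then show that no pair permits a larger saving, up to constants.

### 4.1 The Cue–Reply Fingerprint

**Models.** For $K\ge3$, choose an integer $1\le J\le(K-1)/2$. Name a *filler* $0$, *cues* $1,\dots,J$, and *replies* $\bar1,\dots,\bar J$ in the vocabulary. Cue $j$ *favors* only $\bar j$, and every non-cue favors exactly the cues. For $K=2$, set $J=1$, name the symbols $0$ and $1$, and let both favor only $1$.

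Let $S_{ik}=1$ if $k$ favors $i$, and $S_{ik}=0$ otherwise. For $W\ge e$ and $\delta\in(0,1]$, set

$$\mathbf A_0:=(\log W)\,\mathbf S,\qquad \mathbf A_1:=\Big(\log\frac{W}{1+\delta}\Big)\mathbf S.\tag{1}$$

These heads differ only in temperature. A *slip* is an output that the preceding token does not favor. Let $\sigma_m(x)$ be the slip probability of $f_m$ at $x$.

**Query.** The query lists each cue and reply once and ends with $\ell$ fillers. For $K=2$, it is the symbol $1$ followed by $\ell$ fillers. The fillers make slips frequent enough to observe. The cues spread the response over many replies, which keeps the reply counts small and the fillers useful.

**Test Statistic.** If a response $r=(Y_1,Y_2,\dots)$ is generated from contexts $x_1,x_2,\dots$, its score is

$$\phi(r):=\sum_t\Big(\mathbf 1\{Y_t\text{ is a slip}\}-\frac{\sigma_0(x_t)+\sigma_1(x_t)}2\Big).\tag{2}$$

**Paired Permutation Test.** We calibrate by within-pair swaps, as OCT does. Send the same query $n$ times to each endpoint, and set $Z_j:=\phi(r^j_{\rm api})-\phi(r^j_{\rm ref})$. With independent uniform signs $\xi_j$, reject when

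$$\pi:=\Pr_\xi\Big[\,\big|\textstyle\sum_j\xi_jZ_j\big|\ge\big|\sum_jZ_j\big|\,\Big]\le\tfrac13 .$$

For any fixed score, this test has type-I error at most $1/3$ whenever the endpoints agree.

### 4.2 Theoretical Analysis

Throughout, let

$$M:=\min\{T,\ \sqrt N,\ 1+\lambda e^R\}.$$

**Theorem 4.1** (Lower bound for every pair)**.** *Let $f_0,f_1$ be distinct one-head models with score range at most $R$, and put $N:=C_1$. For every $T$ and every $\lambda\in(0,1]$,*

$$C_T\gtrsim\frac{N}{K\log(1+M/K)}.$$

**Theorem 4.2** (Matching construction)**.** *For all $K\ge2$, $T\ge1$, $N\ge1$, $R\ge1$ and $\lambda\in(0,1]$, some pair of the form (1) has score range at most $R$ and satisfies*

$$C_1\asymp N,\qquad C_T\asymp\frac{N}{K\log(1+M/K)}.$$

*A paired permutation test at one fixed query attains this order of $C_T$.*

With unrestricted scores, the two theorems give the following regimes.

| Regime | Smallest order of $C_T$ among pairs with $C_1\asymp N$ |
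|---|---|
| $T\le\min\{K,\sqrt N\}$ | $N/T$ |
| $K\le T\le\sqrt N$ | $N/\big(K\log(1+T/K)\big)$ |
| $K\le\sqrt N\le T$ | $N/\big(K\log(1+\sqrt N/K)\big)$ |
| $\sqrt N\le\min\{K,T\}$ | $\sqrt N$ |

In OCT's notation, our pairs have $B=\log W$ and $\Delta=\log(1+\delta)$. At $\lambda=1$ and constant error, its token bound is $O(e^B/\Delta^2)=O(N)$. On these pairs, no single-symbol audit improves that bound by more than a constant. Yet long responses reduce it to its square root when $K,T,e^R\ge\sqrt N$.

For several heads, we need a way to shorten informative contexts. For $x$ ending in $k$, let

$$a(x):=\max_{\mathbf A}\ \max_{i:\,c_i(x)>0}\ \frac{e^{A_{ik}}}{\sum_jc_j(x)e^{A_{jk}}},$$

where $\mathbf A$ ranges over the heads of both models. This is the largest attention weight on one position.

**Proposition 4.3** (Prompt compression)**.** *For any two $H$-head models and any context $x$, there is a random query $q$ with*

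$$\mathbb E|q|\le1+128H^3a(x)|x|\qquad\text{and}\qquad\mathbb E\,D(q)\ge D(x)/32 .$$

**Theorem 4.4** (Several heads)**.** *Let $f_0,f_1$ be distinct $H$-head models with arbitrary scores, and put $N:=C_1$. For every $T$ and every $\lambda\in(0,1]$,*

$$C_T\gtrsim\frac{N}{H^4K\log\big(1+\min\{T,\sqrt N\}/K\big)}.$$

Repeating the head from Theorem 4.2, with $R$ large, shows that this order is optimal for each fixed $H$. Appendices A–D contain the proofs.

## 5 CONCLUSION

In the one-head discrete attention model, the largest saving from long responses has order $K\log(1+M/K)$. It is linear in $M$ up to the vocabulary size and logarithmic beyond it. Response length and alphabet size, which OCT varies separately, are thus coupled in this model. Our lower bounds use that a head outputs the symbol it attends to and that each prompt is billed in full. We make no claim about deep transformers or cached prompts, and we have not determined the best dependence on $H$.

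## REFERENCES

Anonymous. One character at a time: Frustratingly simple and cost-efficient black-box model equality testing. arXiv:2612.11470, 2026.

T. Chauvin, C. Lalanne, E. Le Merrer, J.-M. Loubes, F. Taïani, and G. Tredan. Token-efficient change detection in LLM APIs. In *ICML*, 2026.

C.-F. Chen, J. Garza-Vargas, J. A. Tropp, and R. van Handel. A new approach to strong convergence. arXiv:2405.16026, 2024.

I. Gao, P. Liang, and C. Guestrin. Model equality testing: Which model is this API serving? In *ICLR*, 2025.

Y. Gu, Z. Song, and J. Yin. Binary hypothesis testing for softmax models and leverage score models. In *ICML*, 2025.

M. E. Ildiz, Y. Huang, Y. Li, A. S. Rawat, and S. Oymak. From self-attention to Markov models: Unveiling the dynamics of generative transformers. In *ICML*, 2024.

Z. Izzo, E. Nichani, and J. D. Lee. Quantitative bounds for length generalization in transformers. arXiv:2510.27015, 2025.

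T. S. Jayram. Hellinger strikes back: A note on the multi-party information complexity of AND. In *APPROX-RANDOM*, 2009.

I. Kim, S. Balakrishnan, and L. Wasserman. Minimax optimality of permutation tests. *Annals of Statistics*, 2022.

E. Liberty, A. Andoni, and E. Kleiner. Nearly optimal attention coresets. arXiv:2605.05602, 2026.

E. Price, K. Tian, Z. Xun, and Y. Zhu. Total variation distance estimation in autoregressive models. arXiv:2607.19510, 2026.

M. Zhandry. How to construct quantum random functions. In *FOCS*, 2012.

Y. Zhang, Z.-H. Zhang, and H. Qin. Which model is actually serving you? IRIS: Budgeted black-box auditing of model substitution and routing dilution in LLM gateways. arXiv:2607.20860, 2026.

# Appendix

## LIST OF CONTENTS

- **Section A**: Testing Lemmas.
- **Section B**: Proof of the One-Head Lower Bound.
- **Section C**: Proof of the Matching Construction.
- **Section D**: Proof of the Multi-Head Result.

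## A TESTING LEMMAS

Subscripts on $\Pr$ and $\mathbb E$ indicate the model served by the API. Omitting symbols absent from $x$, define

$$\chi(x):=\sum_i\frac{(p_0(i\mid x)-p_1(i\mid x))^2}{p_0(i\mid x)+p_1(i\mid x)}.$$

Since $u+v\le(\sqrt u+\sqrt v)^2\le2(u+v)$, we have $2(1-\rho)\le\chi\le4(1-\rho)$. Hence

$$D\le\chi\le4D.\tag{3}$$

We also use the standard inequality $\mathrm{TV}^2\le1-\rho^2$ for two laws with affinity $\rho$.

The first three lemmas are standard in kind. See Kim et al. (2022) for moment bounds on permutation tests and Jayram (2009) for Hellinger chain inequalities.

**Lemma A.1** (Permutation test)**.** *Fix a query and a score. Suppose that $\mu:=\mathbb E_1Z_1\ne0$ and $v:=\mathbb E_1Z_1^2<\infty$. The paired permutation test is reliable with $n=\lceil72v/\mu^2\rceil\le73v/\mu^2$ pairs.*

*Proof.* Under equality, the $Z_j$ are independent and symmetric. Given their absolute values, the observed statistic has the permutation law, so $\Pr_0[\pi\le1/3]\le1/3$.

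Under the alternative, Markov's and Chebyshev's inequalities give

$$\Pr_1\Big[\sum_j Z_j^2>6nv\Big]\le\frac16,\qquad\Pr_1\Big[\Big|\sum_j Z_j\Big|<\frac{n|\mu|}2\Big]\le\frac{4v}{n\mu^2}\le\frac1{18}.$$

Outside these events, Chebyshev's inequality over the signs gives $\pi\le\sum_jZ_j^2/(\sum_jZ_j)^2\le24v/(n\mu^2)\le1/3$. The bound on the ceiling uses $v\ge\mu^2$. □

**Lemma A.2** (Information required)**.** *Let $x_1,x_2,\dots$ be the contexts from which the API generates tokens during a reliable audit with finite budget. Then $\mathbb E_0\sum_tD(x_t)\ge1/216$.*

*Proof.* Absorb the reference's randomness into the auditor's seed. Truncate the audit by aborting just before any token that would bring the running sum of $D(x_t)$ above $1/36$.

For a fixed seed, the truncated audit is a finite tree. At a node with context $x$, the affinity of the two laws on leaves is at least $\rho(x)$ times the smallest such affinity at a child. Along each path,

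$$\prod_t\rho(x_t)^2\ge1-\sum_tD(x_t)\ge35/36.$$

The two leaf laws therefore have total variation at most $1/6$. Averaging over seeds,

$$\tfrac13\ge\Pr_1[\text{accept without aborting}]\ge\tfrac23-\Pr_0[\text{abort}]-\tfrac16 .$$

So the original sum exceeds $1/36$ with $\Pr_0$-probability at least $1/6$. □

**Lemma A.3** (Single-symbol cost)**.** *We have $1/(216h)\le C_1\le292/h$. A paired permutation test at one query attains cost $O(1/h)$.*

*Proof.* A single-symbol audit with budget $C$ has $\sum_tD(x_t)\le hC$, so Lemma A.2 gives the lower bound.

For a query $q$ with $D(q)>0$, use the score $\phi=(p_1-p_0)/(p_1+p_0)$. Then $\mu=\chi(q)$ and $v\le2\sum_i(p_0(i\mid q)+p_1(i\mid q))\phi(i)^2=2\chi(q)$. By Lemma A.1 and (3), the cost is at most $292(1+\lambda|q|)/D(q)$. Optimize over $q$. □

The next lemma expresses the effect of copying. It holds for any number of heads.

**Lemma A.4** (Harmonic bound)**.** *Suppose a call with query $q$ produces $Y_1,\dots,Y_\tau$ from contexts $x_1,\dots,x_\tau$. Let $\gamma:=\lambda|q|+\tau$ be its cost. Then $\lambda|x_t|\le\gamma$ for all $t$, and for every $\omega\in(0,\infty]$,*

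$$\sum_{t=1}^\tau\min\Big\{\frac{\gamma}{c_{Y_t}(x_t)},\,\omega\Big\}\le2\gamma\,g_K(\min\{\tau,\omega\}).$$

*Proof.* The first claim uses $\lambda\le1$. Only symbols in $q$ can be generated, so just before a symbol is generated for the $s$th time, its count is at least $s$. With $\omega':=\min\{\omega,\gamma\}$, that step contributes at most

$$\min\{\gamma/s,\omega'\}\le\frac{2\gamma}{s+\gamma/\omega'}.$$

By comparison with an integral, a symbol generated $n_i$ times contributes at most $2\gamma\log(1+n_i\omega'/\gamma)$. Concavity bounds the sum over symbols by $2\gamma\,g_K(\tau\omega'/\gamma)$. Finally, $\tau\omega'/\gamma\le\min\{\tau,\omega\}$ because $\tau\le\gamma$ and $\omega'\le\gamma$. □

**Lemma A.5** (Eliminating the budget)**.** *Let $N,C>0$, $u\in(0,\infty]$ and $\beta\ge1$. If $N/C\le\beta\,g_K(\min\{u,C\})$, then $N/C\le2\beta\,g_K(\min\{u,\sqrt N\})$.*

*Proof.* This is immediate if $u\le\sqrt N$, so assume $u>\sqrt N$. If $N/C\le\min\{K,\sqrt N\}$, use $\min\{K,\sqrt N\}\le2g_K(\sqrt N)$. Otherwise $C<\max\{N/K,\sqrt N\}$, and the claim follows from

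$$g_K(N/K)=K\log(1+N/K^2)\le2g_K(\sqrt N).\qquad\square$$

## B PROOF OF THE ONE-HEAD LOWER BOUND

Let $\mathbf e_k$ denote the $k$th coordinate vector.

**Lemma B.1** (Information in one step)**.** *Consider two one-head models with score range at most $R$. Put $\omega:=1+\lambda e^R$ and $\psi_i(x):=\min\{\lambda|x|/c_i(x),\omega\}$ for symbols $i$ in $x$. If $x$ ends in $k$, then*

$$D(x)\le5h\Big(1+\psi_k(x)+\sum_ip_0(i\mid x)\psi_i(x)\Big).$$

*Proof.* Write $L=|x|$ and $c_i=c_i(x)$. Choose $w_i\propto e^{(A_0)_{ik}}$ and $w_i'\propto e^{(A_1)_{ik}}$ with $\sum_ic_iw_i=\sum_ic_iw'_i=1$. For a nonzero count vector $\mathbf n$, put $Z(\mathbf n):=\sum_in_iw_i$, $Z'(\mathbf n):=\sum_in_iw'_i$, and

$$\Phi(\mathbf n):=Z(\mathbf n)Z'(\mathbf n)-\Big(\sum_in_i\sqrt{w_iw_i'}\Big)^2=\sum_{i<j}n_in_j\Big(\sqrt{w_iw_j'}-\sqrt{w_jw_i'}\Big)^2 .$$

The second equality is Lagrange's identity. A query with counts $\mathbf n$ and last token $k$ has $D=\Phi/(ZZ')$. In particular, $D(x)=\Phi(\mathbf c)$. Moreover,

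$$\frac{\Phi(\mathbf n)}{Z'(\mathbf n)}=\min_{z\in\mathbb R}\sum_in_i\Big(\sqrt{w_i}-z\sqrt{w_i'}\Big)^2$$

is nondecreasing in each count.

Draw $s:=1+\lceil1/\lambda\rceil$ positions of $x$ uniformly with replacement, and let $\mathbf n$ count their symbols. Appending $k$ gives a query $q$ with $1+\lambda|q|\le5$, so $D(q)\le5h$. Monotonicity gives

$$\Phi(\mathbf n)\le Z'(\mathbf n)\frac{\Phi(\mathbf n+\mathbf e_k)}{Z'(\mathbf n+\mathbf e_k)}\le5h\,Z'(\mathbf n)\big(Z(\mathbf n)+w_k\big).$$

We have $\mathbb En_i=sc_i/L$ and $\mathbb En_in_j=s(s-1)c_ic_j/L^2+\mathbf 1\{i=j\}sc_i/L$. Taking expectations and dividing by $s(s-1)/L^2$ yields

$$D(x)\le5h\Big(1+\frac L{s-1}\Big(w_k+\sum_ic_iw_iw_i'\Big)\Big).$$

Now use $1/(s-1)\le\lambda$ and $c_iw_i=p_0(i\mid x)$. For every $i$ in $x$, normalization and the range bound give $w_i,w_i'\le\min\{1/c_i,\,e^R/L\}$, which completes the proof. □

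*Proof of Theorem 4.1.* Take a reliable audit with budget $C$, which must be at least $1$. Put $G:=g_K(\min\{T,\omega,C\})\ge\log2$.

The auditor decides to request each token $Y_t$ before seeing it. Under $f_0$, the sum in Lemma B.1 is therefore the conditional expectation of $\psi_{Y_t}(x_t)$. Writing $k_t$ for the last token of $x_t$, Lemma A.2 gives

$$\frac1{216}\le5h\,\mathbb E_0\sum_t\big(1+\psi_{k_t}(x_t)+\psi_{Y_t}(x_t)\big).$$

Consider one call, of cost $\gamma$.

- The constant terms sum to at most $\gamma$.
- The terms $\psi_{Y_t}(x_t)$ sum to at most $2\gamma G$, by Lemma A.4.
- The first term $\psi_{k_t}(x_t)$ of the call is at most $\gamma$. At later steps, $c_{k_t}(x_t)=c_{Y_{t-1}}(x_{t-1})+1$, so Lemma A.4 bounds the remaining terms by $2\gamma G$.

The call contributes at most $\gamma(2+4G)\le7\gamma G$. Summing over calls gives $1/216\le35hCG$. Lemma A.3 turns this into $N/C\lesssim G$, and Lemma A.5 with $u=\min\{T,\omega\}$ gives $N/C\lesssim g_K(M)$. □

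## C PROOF OF THE MATCHING CONSTRUCTION

Suppose the last token of $x$ favors $F$ positions of $x$, and put $U:=|x|-F$. For the models (1),

$$\sigma_0=\frac U{U+WF},\qquad\sigma_1-\sigma_0=\delta\,\sigma_0(1-\sigma_1).\tag{4}$$

Given whether a slip occurs, the output has the same law in both models.

**Lemma C.1** (Single-symbol cost)**.** *Every pair (1) satisfies $C_1\asymp(1+\lambda W)/\delta^2$.*

*Proof.* If $F=0$ or $U=0$, the two laws agree. Otherwise (3) and (4) give

$$D(x)\le(\sigma_1-\sigma_0)^2\Big(\frac1{2\sigma_0}+\frac1{2(1-\sigma_1)}\Big)\le\delta^2\sigma_0\le\delta^2\min\{1,|x|/W\}.$$

Thus $h\le\delta^2\min\{1,1/(\lambda W)\}\le2\delta^2/(1+\lambda W)$.

Conversely, let $q$ be the symbol $1$ followed by $\lfloor W\rfloor$ fillers. Then $\sigma_0\ge1/3$ and $1-\sigma_1\ge1/3$, so $D(q)\ge(\sigma_1-\sigma_0)^2\ge\delta^2/81$. Also $1+\lambda|q|\le2(1+\lambda W)$. Hence $h\asymp\delta^2/(1+\lambda W)$, and Lemma A.3 applies. □

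For an integer $\nu\ge1$, choose $J:=\min\{\lfloor(K-1)/2\rfloor,\nu\}$, or $J:=1$ if $K=2$. Set

$$\ell:=\lceil\nu/\lambda\rceil,\qquad W:=100\ell,\qquad s:=\lfloor\sqrt{J\nu}\rfloor.\tag{5}$$

Then $J\le s\le\nu\le\ell$. Submit the query of Section 4.1 and generate $2s+1$ tokens. Each context $x_1,\dots,x_{2s+1}$ has $F\ge1$ and $\ell\le U\le5\ell$. It follows that

$$\frac1{101F}\le\sigma_0\le\frac1{20},\qquad\sigma_1\le2\sigma_0,\qquad\frac{\delta\sigma_0}2\le\sigma_1-\sigma_0\le\delta\sigma_0.\tag{6}$$

Define $V_m:=\mathbb E_m\sum_{t=1}^{2s+1}\sigma_0(x_t)$.

**Lemma C.2** (Expected slips)**.** *With the parameters (5), $V_0\gtrsim g_K(\nu)$.*

*Proof.* We first show that $V_0\gtrsim g_J(s)$. For $K=2$, the context $x_t$ has $F\le t$, so this follows from (6).

Let $K\ge3$. Call $j$ *spoiled* if, in the first $2s$ steps, $\bar j$ is generated directly after a token other than $j$. Such a step is a slip to a reply. Each context contains at most $J+2s\le3s$ replies, so this has probability at most $3s/W$ per step. The number $J'$ of spoiled indices therefore satisfies

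$$\mathbb E_0J'\le6s^2/W\le0.06J.$$

If $j$ is not spoiled, each $\bar j$ generated in these steps directly follows a generated $j$. Thus $c_{\bar j}(x_t)\le c_j(x_t)$ for all $t\le2s+1$, and $\sum_jc_j(x_t)/c_{\bar j}(x_t)\ge J-J'$.

Let $\mathcal E_t$ be the event that $x_t$ ends in a non-cue. On this event, $F\le J+t$, so the next token is cue $j$ with probability at least $c_j(x_t)/(2(J+t))$. If it is, then $\sigma_0(x_{t+1})\ge1/(101c_{\bar j}(x_t))$ by (6). For $t\le2s$, we obtain

$$202(J+t)\,\mathbb E_0\sigma_0(x_{t+1})\ge\mathbb E_0\Big[\mathbf 1\{\mathcal E_t\}\sum_j\frac{c_j(x_t)}{c_{\bar j}(x_t)}\Big]\ge J\big(\Pr_0[\mathcal E_t]-0.06\big).$$

A cue is followed by its reply with probability at least $0.95$. Hence $\Pr_0[\mathcal E_t]+\Pr_0[\mathcal E_{t+1}]\ge0.95$. Adding the displayed bounds for $t=2u-1$ and $t=2u$ gives

$$\mathbb E_0\big[\sigma_0(x_{2u})+\sigma_0(x_{2u+1})\big]\ge\frac{0.83J}{202(J+2u)}\ge\frac{J}{750(J+u-1)}.$$

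Summing over $1\le u\le s$ yields $V_0\ge g_J(s)/750$.

Next, $s\ge\sqrt{J\nu}/2$, so $g_J(s)\ge\frac12J\log(1+\sqrt{\nu/J})\ge\frac14g_J(\nu)$. If $J=\nu$, then $g_J(\nu)=\nu\log2\ge g_K(\nu)\log2$. Otherwise $K/4\le J\le K$, and $g_J(\nu)\ge g_K(\nu)/4$. □

**Lemma C.3** (Long-response cost)**.** *With the parameters (5) and $\delta^2\le1/\nu$, the test of Section 4.1 is reliable at cost $O\big(\nu/(\delta^2g_K(\nu))\big)$.*

*Proof.* Under $f_m$, the score (2) equals

$$\sum_t\big(\mathbf 1\{Y_t\text{ is a slip}\}-\sigma_m(x_t)\big)+\big(m-\tfrac12\big)\sum_t\big(\sigma_1(x_t)-\sigma_0(x_t)\big).$$

The first sum is a martingale with mean zero and second moment at most $\mathbb E_m\sum_t\sigma_m(x_t)\le2V_m$. By (6),

$$\mu=\mathbb E_1\phi-\mathbb E_0\phi\ge\delta(V_0+V_1)/4.$$

Since $\sum_t\sigma_0(x_t)\le2s+1\le3\nu$, we also have

$$\mathbb E_m\phi^2\le4V_m+\tfrac12\delta^2\,\mathbb E_m\Big(\sum_t\sigma_0(x_t)\Big)^2\le4V_m+\tfrac32\delta^2\nu V_m\le6V_m .$$

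Therefore $v\le12(V_0+V_1)$ and $v/\mu^2\le192/(\delta^2V_0)$. By Lemmas A.1 and C.2, $O(1/(\delta^2g_K(\nu)))$ pairs suffice. Each call costs at most $\lambda(\ell+2J)+2s+1\le7\nu$. □

*Proof of Theorem 4.2.* If $M<201$, take $J=1$, $W=e$ and $\delta=N^{-1/2}$. The score range is at most $1\le R$, and Lemma C.1 gives $C_1\asymp N$. Since $g_K(M)\asymp1$, the test of Lemma A.3 has the required cost.

If $M\ge201$, use (5) with

$$\nu:=\lfloor(M-1)/200\rfloor\asymp M,\qquad\delta:=\sqrt{\nu/N}.$$

Each of the three bounds in the definition of $M$ ensures one constraint.

- The score range is at most $R$, because $\lambda W\le200\nu\le M-1\le\lambda e^R$.
- The response length satisfies $2s+1\le3\nu\le T$.
- We have $\delta^2\le1/\nu$, because $\nu\le\sqrt N$.

As $\lambda W\asymp\nu$, Lemma C.1 gives $C_1\asymp N$. Lemma C.3 and concavity give $C_T\lesssim N/g_K(\nu)\asymp N/g_K(M)$.

In both cases, Theorem 4.1 supplies the matching lower bound on $C_T$. □

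## D PROOF OF THE MULTI-HEAD RESULT

We use A. A. Markov's inequality: a real polynomial $P$ of degree at most $d$ satisfies $\max_I|P'|\le(2d^2/|I|)\max_I|P|$ on a compact interval $I$. Projection onto unit vectors gives the same bound for vector-valued polynomials in the Euclidean norm.

Fix a context $x$ with counts $\mathbf c$ and last token $k$. Restrict attention to the symbols in $x$, and write $a=a(x)$. Index the heads of both models by $\alpha\in\{1,\dots,2H\}$, with $\epsilon_\alpha=1$ for heads of $f_0$ and $\epsilon_\alpha=-1$ for heads of $f_1$. Let $w_{\alpha i}$ be the weight that head $\alpha$ gives to one copy of $i$ in $x$. Thus $w_{\alpha i}\le a$, and $Z_\alpha(\mathbf n):=\sum_in_iw_{\alpha i}$ satisfies $Z_\alpha(\mathbf c)=1$.

Put $d:=2H-1$ and $b:=4Ha$. For $s>0$, draw independent $n_i\sim\mathrm{Poisson}(sc_i)$. Let $q_s$ consist of $n_i$ copies of each $i$, followed by $k$. We use the Poisson identity

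$$\mathbb E[n_i\Psi(\mathbf n)]=sc_i\,\mathbb E\Psi(\mathbf n+\mathbf e_i),\tag{7}$$

which holds for every nonnegative function $\Psi$.

**Lemma D.1** (Moments of the normalizers)**.** *For every $\alpha$ and $i$,*

$$\mathbb E\,Z_\alpha(\mathbf n+\mathbf e_k+\mathbf e_i)^{2d+1}\le(s+b)^{2d+1}.$$

*Proof.* Put $X:=Z_\alpha(\mathbf n)$. For $z\ge0$ and an integer $j\ge1$, identity (7) gives

$$\mathbb E(X+z)^j=z\,\mathbb E(X+z)^{j-1}+s\sum_{l}c_lw_{\alpha l}\,\mathbb E(X+z+w_{\alpha l})^{j-1}\le(s+z)\,\mathbb E(X+z+a)^{j-1}.$$

Iterate from $z=2a$ and $j=2d+1$. Every resulting factor is at most $s+(2d+2)a=s+b$. □

**Lemma D.2** (A polynomial lower bound)**.** *There is a vector-valued polynomial $\mathbf U$ of degree at most $d$ such that $\|\mathbf U(0)\|^2=\chi(x)$ and, for all $s>0$,*

$$\mathbb E\chi(q_s)\ge(1-t)\|\mathbf U(t)\|^2,\qquad t:=\frac b{s+b}.$$

*Proof.* Define homogeneous polynomials in the counts, of degrees $d$ and $2d+1$:

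$$P_i:=\sum_\alpha\epsilon_\alpha w_{\alpha i}\prod_{\beta\ne\alpha}Z_\beta,\qquad Q_i:=\sum_\alpha w_{\alpha i}Z_\alpha\prod_{\beta\ne\alpha}Z_\beta^2 .$$

Clearing denominators shows that a query with counts $\mathbf y$ and last token $k$ has

$$\chi=\frac1H\sum_iy_i\frac{P_i(\mathbf y)^2}{Q_i(\mathbf y)}.\tag{8}$$

Let $\mathbf y^{(i)}:=\mathbf n+\mathbf e_k+\mathbf e_i$ and $u_i(s):=\mathbb EP_i(\mathbf y^{(i)})$. Apply (8) to $q_s$, whose counts satisfy $y_i\ge n_i$. Identity (7) and Cauchy–Schwarz give

$$\mathbb E\chi(q_s)\ge\frac sH\sum_ic_i\,\mathbb E\frac{P_i(\mathbf y^{(i)})^2}{Q_i(\mathbf y^{(i)})}\ge\frac sH\sum_i\frac{c_i\,u_i(s)^2}{\mathbb EQ_i(\mathbf y^{(i)})}.$$

Since $Q_i(\mathbf c)=\sum_\alpha w_{\alpha i}$, Hölder's inequality and Lemma D.1 give $\mathbb EQ_i(\mathbf y^{(i)})\le Q_i(\mathbf c)(s+b)^{2d+1}$. The claimed inequality therefore holds with

$$U_i(t):=\sqrt{\frac{c_i}{HQ_i(\mathbf c)}}\cdot\frac{u_i(s)}{(s+b)^d}.$$

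The $j$th moment of $\mathrm{Poisson}(sc_l)$ is a polynomial in $s$ with leading term $(sc_l)^j$. By independence, $u_i$ is a polynomial of degree at most $d$, and its coefficient of $s^d$ is $P_i(\mathbf c)$. For $0\le j\le d$,

$$\frac{s^j}{(s+b)^d}=(1-t)^j(t/b)^{d-j}.$$

Thus $U_i$ is a polynomial in $t$ of degree at most $d$, and only the coefficient of $s^d$ contributes at $t=0$. By (8), $\|\mathbf U(0)\|^2=\chi(x)$. □

*Proof of Proposition 4.3.* Let $\Lambda:=\max_{[0,1/2]}\|\mathbf U\|$, so that $\Lambda^2\ge\chi(x)$. Markov's inequality gives $\|\mathbf U'\|\le4d^2\Lambda$ on this interval. A maximizer lies within $t_0:=1/(8d^2)$ of some $t\in[t_0,1/2]$, and at that point $\|\mathbf U(t)\|\ge\Lambda/2$.

The corresponding $s$ satisfies $s\le b/t_0\le128H^3a$, and $\mathbb E|q_s|=1+s|x|$. Lemma D.2 gives $\mathbb E\chi(q_s)\ge\chi(x)/8$. By (3), $\mathbb ED(q_s)\ge D(x)/32$. □

*Proof of Theorem 4.4.* Take a reliable audit with budget $C$. If $2^{15}H^4hC>1$, Lemma A.3 gives $N/C\lesssim H^4$, which suffices. Assume from now on that $2^{15}H^4hC\le1$.

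Proposition 4.3 and the definition of $h$ give, for every context $x$,

$$D(x)\le64h+2^{12}H^3h\,\lambda|x|\,a(x).\tag{9}$$

Put $\theta_m:=\sum_ip_m(i\mid x)/c_i(x)$, summing over symbols in $x$. A head $\alpha$ of $f_m$ satisfies $c_iw_{\alpha i}\le Hp_m(i\mid x)$, so $a(x)\le H\max\{\theta_0,\theta_1\}$. The pointwise bound $p_1\le2p_0+2(\sqrt{p_1}-\sqrt{p_0})^2$ gives $\theta_1\le2\theta_0+4D(x)$. Hence

$$a(x)\le H\big(2\theta_0+4D(x)\big).$$

Every context in the audit has $\lambda|x|\le C$. After substitution in (9), the coefficient of $D(x)$ on the right is therefore at most $1/2$. Rearranging,

$$D(x)\le128h+2^{14}H^4h\sum_ip_0(i\mid x)\frac{\lambda|x|}{c_i(x)}.$$

Sum over the API's tokens and take expectations under $f_0$, as in the proof of Theorem 4.1. Lemma A.2 and Lemma A.4 with $\omega=\infty$ yield

$$\frac1{216}\le128hC+2^{15}H^4hC\,g_K(\min\{T,C\}).$$

By Lemma A.3, $N/C\lesssim H^4g_K(\min\{T,C\})$. Lemma A.5 then gives $N/C\lesssim H^4g_K(\min\{T,\sqrt N\})$. □
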